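# On the Price of Prior-Free Rankings in Bayesian Adaptive Testing under the Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how adaptive a Rasch test can be if the order in which Bayesian estimators rank the examinees must not depend on the prior. Fixed tests have this property, but adaptive tests can lose it. We show that in long tests the property forces a rigid structure. The raw score determines the distribution of the administered items, and the fraction of items by which two examinees' tests differ is at most the difference between their proportions correct. This condition characterizes the attainable information curves exactly, and a generalization of Lord's flexilevel test attains all of them. It follows that adaptivity is then worth at most a doubling of test length, and the factor two is sharp. We also find, in closed form, the best efficiency attainable at two abilities at once. Finally, tests that are asymptotically efficient at two abilities must eventually produce rank reversals under one fixed pair of normal priors.

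## 1 Introduction

A main attraction of the Rasch model is that the number of correct answers on a fixed test is sufficient for ability. Two analysts with different priors will report different estimates, but they will put the examinees in the same order. This matters whenever a test is used for selection, since no candidate's rank can be blamed on the prior.

Computerized adaptive testing (CAT) gains precision by giving different items to different examinees. Chang and Ying (2009) proved that maximum information selection is asymptotically efficient under the Rasch model. Yang, Wei, and Chen (2024) studied the posterior mean, median, and mode under general selection rules, and proposed a rule that minimizes the Bayes risk one item ahead. They emphasize that consistency survives misspecification of the prior. Consistency, however, concerns one examinee at a time, and does not say whether the prior can decide which of two examinees comes first.

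We call a test *rank-invariant* if no change of prior reverses the order of two examinees, and we ask how much such a test can gain from adaptivity. Theorems 1 and 2 answer this question for long tests. Theorem 1 shows that rank invariance on an interval of abilities, however short, makes the item distribution a 1-Lipschitz function of the proportion correct. Theorem 2 identifies all attainable information curves. Two sharp bounds follow. A rank-invariant test of length $J$ is asymptotically no more informative than some fixed test of length $2J$ (Corollary 1). Its best simultaneous efficiency at two abilities is an explicit function of their distance (Corollary 2), equal to 86% at two logits and 71% at four.

We also construct a class of selection procedures, called sliding tests, that are exactly rank-invariant at every length and attain every curve allowed by Theorem 2. In the other direction, Theorem 3 shows that two fixed priors suffice to produce reversals in all long efficient tests. These include the rule of Yang et al. under squared loss.

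### 1.1 Literature Review

The link between orderings that hold for every prior and monotone likelihood ratio is classical (Karlin & Rubin, 1956; Milgrom, 1981). Grayson (1988) established monotone likelihood ratio of the raw score for fixed tests with dichotomous items. Hemker et al. (1997) treated polytomous items, and Zwitser and Maris (2016) asked when the raw score and the full response pattern order examinees alike. The closest work on adaptive tests is van der Linden (1998), who gave conditions for stochastic ordering with fixed and with random item parameters.

The flexilevel test is due to Lord (1971a), who also compared its information numerically with that of conventional tests (Lord, 1971b). Our construction extends his idea of letting the raw score determine the items. The asymptotic theory of CAT, from Chang and Ying (2009) to Lee and Li (2026), optimizes precision without any constraint on rankings. To our knowledge, neither the necessity of a flexilevel-like structure nor a bound on the information of all rank-invariant adaptive tests has appeared before.

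Section 2 presents the model and a criterion for rank invariance. Section 3 introduces sliding tests, and Section 4 contains the main results. Section 5 evaluates the bounds, and Section 6 concludes. The longer verifications are in Appendix A.

## 2 Model and Existing Methods

### 2.1 Model Setup

An examinee of ability $\theta$ solves an item of difficulty $b$ with probability $G(\theta-b)$, whatever the earlier responses, where $G(t)=1/(1+e^{-t})$. We use a version of the bounded, log-concave setting of Yang et al. (2024).

**Assumption 1.** The ability space $\Theta$ is a compact interval of positive length. Priors have continuous, strictly positive, log-concave densities on $\Theta$.

**Assumption 2.** Difficulties are chosen from a compact interval $\mathcal B\supseteq\Theta$, and each difficulty is available as often as needed.

A *test* of length $J$ is a deterministic rule that chooses $b_j$ from the first $j-1$ responses. A *history* $u$ is a sequence of $j\le J$ responses $x_i\in\{0,1\}$, together with the items they determine. A history of length $J$ is a *record*, and the records that begin with $u$ are its *continuations*. Write

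$$S_u=\sum_{i\le j}x_i,\qquad T_u(\theta)=\sum_{i\le j}G(\theta-b_i),\qquad U_u(\theta)=S_u-T_u(\theta).$$

Under any selection rule, $U_u$ is the derivative of the logarithm of the likelihood $L_u$. Let $\gamma>0$ be the minimum of $G'(\theta-b)$ over $\Theta\times\mathcal B$. Since $G'=G(1-G)$, we have $\gamma\le G(\theta-b)\le1-\gamma$ on that set.

### 2.2 Information and efficient item selection

Let $X$ be the random record. At the true ability, $U(\theta)$ evolves as a martingale with increments bounded by one. The Fisher information is therefore

$$I_J(\theta)=E_\theta U_X(\theta)^2=E_\theta T_X'(\theta)\le J/4. \tag{1}$$

A sequence of tests, one for each $J$, is *efficient at* $\theta$ if $4I_J(\theta)/J\to1$. Throughout, $\hat\theta$ denotes the posterior mean, median, or mode. The following facts are of a standard kind and are proved in Appendix A.1. They allow our results on information to be read as results on mean squared error.

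**Lemma 1.** *Let $\theta$ be interior to $\Theta$.*

*(i) If $T_X'(\theta)/J$ converges in probability to a constant $\iota$, then $J\,E_\theta(\hat\theta-\theta)^2\to1/\iota$ for every prior.*

*(ii) The rule of Yang et al. under squared loss, which minimizes the expected posterior variance after the next item, is efficient at $\theta$.*

### 2.3 Bayesian estimators and the ranking of examinees

We hold the test fixed and vary the prior used to score it. The test is **rank-invariant** if there are no records $x,y$ and priors $\pi,\pi'$ such that

$$\hat\theta_\pi(x)>\hat\theta_\pi(y)\quad\text{and}\quad\hat\theta_{\pi'}(x)<\hat\theta_{\pi'}(y).$$

The classical likelihood ratio criterion shows that the choice among the three estimators does not matter.

**Lemma 2.** *A test is rank-invariant if and only if any two records satisfy either $U_x\ge U_y$ throughout $\Theta$ or $U_x\le U_y$ throughout $\Theta$.*

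*Proof.* If $U_x\ge U_y$, the posterior densities satisfy $f_x=rf_y$ with $r$ nondecreasing. The posteriors are then stochastically ordered, which orders their means and medians. The modes are unique by strict log-concavity. If they satisfied $m_x<m_y$, then $f_x(m_y)\ge r(m_x)f_y(m_x)=f_x(m_x)$, a contradiction.

Conversely, take an interior point $t$ and the prior $N(t,\varepsilon^2)$ truncated to $\Theta$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The posterior density of $z=(\theta-t)/\varepsilon$ is proportional to $\phi(z)\{1+\varepsilon U_x(t)z+O(\varepsilon^2z^2)\}$. Its distribution function is $\Phi(z)-\varepsilon U_x(t)\phi(z)+O(\varepsilon^2)$, and its mean and median are $\varepsilon U_x(t)+O(\varepsilon^2)$. The mode solves $\theta-t=\varepsilon^2U_x(\theta)$. All three estimators thus equal $t+\varepsilon^2U_x(t)+O(\varepsilon^3)$. If $U_x-U_y$ takes both signs, two such priors give opposite orders. ∎

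Three items are enough for a reversal. Let $\Theta=[-3,3]$. Start at difficulty 0, and move up after a correct answer and down after a wrong one, first by 2 and then by 1. For the response patterns 100 and 011,

$$U_{100}(\theta)-U_{011}(\theta)=G(\theta+2)-G(\theta-2)+G(\theta+1)-G(\theta-1)-1.$$

This is about $0.22$ at $\theta=0$ and about $-0.30$ at $\theta=2$.

## 3 A Sliding-Form Approach to the Adaptive Problem

A *form* is a vector $F\in\mathcal B^J$, whose coordinates we call slots. Write $T_F(\theta)=\sum_{b\in F}G(\theta-b)$. Take forms $F_0,\dots,F_{J-1}$ such that each is obtained from the preceding one by raising the difficulty in at most one slot.

We want an examinee with $s$ correct answers among the first $J-1$ to receive exactly the items of $F_s$, although $s$ is not known in advance. The **sliding test** repeats the following steps for $j=0,\dots,J-1$.

1. Let $r$ be the number of correct answers among the first $j$.
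2. Find the first unused slot on which the forms $F_r,F_{r+1},\dots,F_{r+J-1-j}$ all agree.
3. Administer the item in that slot, and mark the slot as used.

Lord's flexilevel test corresponds to a sorted list of $2J-1$ items, with $F_s$ consisting of items $s+1,\dots,s+J$. A general sliding test may also contain items that are given only at intermediate scores.

**Proposition 1.** *The procedure is well defined, administers $F_s$, and is rank-invariant. All its forms are drawn from one list of at most $2J-1$ items.*

*Proof.* The forms in step 2 are linked by at most $J-1-j$ changes. They therefore agree on at least $j+1$ slots, of which at most $j$ are used. The final value of $s$ always lies in $[r,r+J-1-j]$, so every slot is administered with its value in $F_s$.

Put $V_s=s-T_{F_s}$. A record then has $U_x=V_s+x_J$. Raising a difficulty lowers $T_F$, so

$$V_{s+1}\ge V_s+1. \tag{2}$$

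Thus $V_0\le V_0+1\le V_1\le V_1+1\le\cdots$, and Lemma 2 applies. The list consists of $F_0$ and the at most $J-1$ replacement items. ∎

## 4 Efficiency of Rank-Invariant Adaptive Tests

This section shows that no rank-invariant procedure improves on sliding tests in the limit. The difficulty is that Lemma 2 orders the curves $U_x$ only on $\Theta$, and says nothing directly about raw scores or items. We use the following notation.

- $\hat\mu_x$ is the empirical distribution of the $J$ difficulties in record $x$.
- $\|\mu-\mu'\|$ is the total variation distance, that is, the supremum of $\int f\,d(\mu-\mu')$ over continuous $f:\mathcal B\to[0,1]$.
- A *profile* is a family $(\mu_p)_{p\in[0,1]}$ of distributions on $\mathcal B$ with $\|\mu_p-\mu_q\|\le|p-q|$.
- A function $\iota$ on $\Theta$ is *attainable* if some sequence of rank-invariant tests has $\liminf_J I_J(\theta)/J\ge\iota(\theta)$ for all $\theta\in\Theta$.

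We call a family $(\nu_\theta)_{\theta\in\Theta}$ of distributions on $\mathcal B$ *feasible* if

$$\|\nu_{\theta'}-\nu_\theta\|\le p(\theta')-p(\theta)\quad\text{for }\theta<\theta',\qquad\text{where }p(\theta)=\int G(\theta-b)\,\nu_\theta(db). \tag{3}$$

Here $\nu_\theta$ represents the items given at ability $\theta$, and $p(\theta)$ is the resulting proportion correct. Note that for $\theta\in\Theta$,

$$\Big|\int G(\theta-b)\,(\mu-\mu')(db)\Big|\le(1-2\gamma)\|\mu-\mu'\|. \tag{4}$$

**Lemma 3.** *For a profile and $\theta\in\Theta$, the equation $p=\int G(\theta-b)\,\mu_p(db)$ has a unique root $p(\theta)$. The induced family $\nu_\theta=\mu_{p(\theta)}$ is feasible, and every feasible family arises in this way.*

*Proof.* By (4), $p-\int G(\theta-b)\,\mu_p(db)$ is continuous in $p$ and increases with slope at least $2\gamma$. It is negative at $p=0$, positive at $p=1$, and decreasing in $\theta$. The root is therefore unique and increases with $\theta$, which gives (3).

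Conversely, (3) and (4) give

$$0\le p(\theta')-p(\theta)\le(\theta'-\theta)/4+(1-2\gamma)\{p(\theta')-p(\theta)\},$$

so $p$ is continuous and nondecreasing. Set $\mu_{p(\theta)}=\nu_\theta$, which is unambiguous by (3), and keep $\mu_p$ constant on each side of the interval $p(\Theta)$. ∎

The next lemma holds for every test. It says that the possible values of $U$ have no large gaps.

**Lemma 4.** *Fix a history $u$ and an ability $\theta$, and consider the values $U_x(\theta)$ over all continuations of $u$. Every number between the smallest and the largest value is within $1/2$ of one of them.*

*Proof.* We show by backward induction that the closed $1/2$-neighborhood of these values is an interval containing $[U_u(\theta)-\frac12,U_u(\theta)+\frac12]$. This is clear for a record. Otherwise the two one-step extensions satisfy $U_{u0}\le U_u\le U_{u1}=U_{u0}+1$. Their intervals therefore meet, and the union has the required property. ∎

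For a rank-invariant test, it follows that two curves that are close at one ability are close at all abilities.

**Lemma 5.** *In a rank-invariant test, all records $x,y$ and all $\theta,\theta'\in\Theta$ satisfy*

$$|U_x(\theta')-U_y(\theta')|\le3\,|U_x(\theta)-U_y(\theta)|+3.$$

*Proof.* Changing the last response of a record leaves its items unchanged. Every record thus has a twin whose curve differs from its own by the constant $1$ or $-1$.

Suppose $\alpha=U_x(\theta')<\beta=U_y(\theta')$, and let $n$ be the largest integer with $3n<\beta-\alpha$. Choose $n$ disjoint closed intervals of length 3 inside $(\alpha,\beta)$. By Lemma 4, the middle third of each contains a value $U_z(\theta')$, so the whole interval contains the values of a pair of twins. The record $x$, these $n$ pairs, and the record $y$ are strictly ordered at $\theta'$. By Lemma 2 they are weakly ordered in the same way at $\theta$. Each pair still spans a distance of one, so $U_y(\theta)-U_x(\theta)\ge n\ge(\beta-\alpha)/3-1$. ∎

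**Theorem 1.** *Consider a sequence of rank-invariant tests. Every subsequence has a further subsequence along which, for some profile $(\mu_p)$ and every continuous $f$,*

$$\max_x\Big|\int f\,d\hat\mu_x-\int f\,d\mu_{S_x/J}\Big|\longrightarrow0, \tag{5}$$

*where the maximum is over all records. Let $(\nu_\theta)$ be the induced feasible family. Along that subsequence, for every $\theta\in\Theta$, both $I_J(\theta)/J$ and, in probability, $T_X'(\theta)/J$ converge to $\int G'(\theta-b)\,\nu_\theta(db)$.*

*Proof.* Let $\mathcal P(\mathcal B)$ be the distributions on $\mathcal B$ with the weak topology. The sets $K_J=\{(S_x/J,\hat\mu_x):x\text{ a record}\}$ lie in the compact metrizable space $[0,1]\times\mathcal P(\mathcal B)$. Pass to a subsequence along which they converge in the Hausdorff metric to a compact set $K$. We show that $K$ is the graph of a profile.

*Step 1: $K$ is an arc.* Fix $\theta_0\in\Theta$ and put $h(p,\mu)=p-\int G(\theta_0-b)\,\mu(db)$. Suppose $(p,\mu)$ and $(p',\mu')$ in $K$ have the same value of $h$. Dividing Lemma 5 by $J$ and passing to the limit gives

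$$p-\int G(\theta-b)\,\mu(db)=p'-\int G(\theta-b)\,\mu'(db)$$

on $\Theta$, and hence on $\mathbb R$ by analyticity. Letting $\theta\to-\infty$ gives $p=p'$. Then $\mu$ and $\mu'$ have the same convolution with the logistic distribution. Its characteristic function has no zeros, so $\mu=\mu'$.

Thus $h$ is a homeomorphism from $K$ onto $H=h(K)$, and $H$ is an interval by Lemma 4. Write the inverse as $v\mapsto(q(v),\mu(v))$. The all-wrong and all-correct records show that $q$ takes the values 0 and 1. Let $\mathcal F$ consist of $q$ and the functions $v\mapsto\int f\,d\mu(v)$ with $f:\mathcal B\to[0,1]$ continuous.

*Step 2: a local property.* For every $v\in H$ and $r\in(0,1)$, there is a closed interval $A\subseteq H$ containing $v$, and there are points $v_0,v_1\in A$, such that

$$\text{each }\varphi\in\mathcal F\text{ has oscillation at most }r\text{ on }A,\qquad q(v_1)-q(v_0)=r. \tag{6}$$

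To see this, take records whose points converge to $(q(v),\mu(v))$ and delete their last $\lfloor rJ\rfloor$ responses. Along a further subsequence, the points of the continuations of these histories converge to a compact set $K'\subseteq K$. By Lemma 4, $A=h(K')$ is an interval. Any two continuations share all but at most $rJ$ items and responses, which bounds the oscillations. Limit points of the all-wrong and all-correct continuations supply $v_0$ and $v_1$.

The definition of $h$, together with (4) and (6), shows that $A$ has length at most $2r$ and that $v_1-v_0\ge2\gamma r$.

*Step 3: each $\varphi\in\mathcal F$ is Lipschitz.* Let $0<v'-v<2\gamma$ and $r=(v'-v)/(2\gamma)$. By continuity there is $w\in[v,v']$ at which $\varphi$ equals the average of $\varphi(v)$ and $\varphi(v')$. The interval that Step 2 gives for $w$ and $r$ has length at least $v'-v$, so it contains $v$ or $v'$. Hence $|\varphi(v')-\varphi(v)|\le2r=(v'-v)/\gamma$.

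*Step 4: the sharp constant.* Let $v$ be an interior point at which both $q$ and $\varphi$ are differentiable, and let $r\to0$ in Step 2. Then

$$q'(v)(v_1-v_0)=r+o(r),\qquad|\varphi'(v)|(v_1-v_0)\le r+o(r).$$

Since $2\gamma r\le v_1-v_0\le2r$, we obtain $q'\ge1/2$ and $|\varphi'|\le q'$ almost everywhere. Step 3 allows us to integrate. Thus $q$ is an increasing bijection onto $[0,1]$, and $\|\mu(v)-\mu(v')\|\le|q(v)-q(v')|$. So $K$ is the graph of a profile, and Hausdorff convergence gives (5).

Finally, $U_X(\theta)/J\to0$ in probability by (1). By (5) and the slope bound in the proof of Lemma 3, $S_X/J\to p(\theta)$ in probability. Applying (5) to $f(b)=G'(\theta-b)$ gives the limit of $T_X'(\theta)/J$, and bounded convergence gives that of its mean. ∎

A profile may replace hard items by easier ones as the score rises, which a sliding test cannot do. The next theorem shows that this freedom never helps.

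**Theorem 2.** *For a function $\iota:\Theta\to[0,\infty)$, the following are equivalent.*

*(a) $\iota$ is attainable.*

*(b) Some feasible family satisfies $\iota(\theta)\le\int G'(\theta-b)\,\nu_\theta(db)$ for all $\theta\in\Theta$.*

*(c) $\iota$ is attainable by a sequence of sliding tests.*

*Proof.* Theorem 1 shows that (a) implies (b), and Proposition 1 shows that (c) implies (a). The construction that takes (b) to (c) is given in Appendix A.2. ∎

Condition (3) is convex in $(\nu_\theta)$, and the information is linear in it. Asymptotically optimal design under rank invariance is therefore a convex problem. The following corollaries give two sharp bounds for it.

**Corollary 1.** *If $\iota$ is attainable, there is a distribution $\rho$ on $\mathcal B$ such that*

$$\iota(\theta)\le2\int G'(\theta-b)\,\rho(db)\qquad\text{for all }\theta\in\Theta.$$

*No constant smaller than 2 works for all $\Theta$ and $\mathcal B$.*

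*Proof.* By Theorem 2 we may use sliding tests. By Proposition 1, their information is at most that of a fixed list of $2J$ items. Let $\rho$ be a weak limit point of the empirical distributions of these lists.

Since $\int_{\mathbb R}G'=1$, sharpness follows if $\int_\Theta\iota$ can approach 2. Let $\Theta=\mathcal B=[-W,W]$, and let $\mu_p$ be uniform on $[(p-1)W,pW]$. This is the profile of an evenly spaced flexilevel test. Fix $t\in(-1,1)$ and put $\theta=tW$. Then $\int G(\theta-b)\,\mu_p(db)=\mu_p((-\infty,\theta))+O(1/W)$, so $p(\theta)=(1+t)/2+O(1/W)$. The information curve of the induced family therefore satisfies

$$W\iota(tW)=G\big(\tfrac{1+t}{2}W+O(1)\big)-G\big(-\tfrac{1-t}{2}W+O(1)\big)\longrightarrow1$$

as $W\to\infty$. Bounded convergence gives $\int_\Theta\iota\to2$. ∎

**Corollary 2.** *Let $\theta_1<\theta_2$ lie in $\Theta$. Put $d=\theta_2-\theta_1$, $D=\tanh(d/4)$, and $C=\coth(d/2)$. The maximum of $\min\{4\iota(\theta_1),4\iota(\theta_2)\}$ over attainable $\iota$ is*

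$$\mathcal E(d)=\begin{cases}\big(\sqrt{1+2D}-D\big)^2,&\text{if }\sqrt{1+2D}\ge(1+\sqrt2)D,\\[4pt]\Big(\dfrac{1+C}{1+\sqrt2}\Big)^2,&\text{otherwise.}\end{cases}$$

*In particular, $\mathcal E(d)<1$ for every $d>0$.*

*Proof.* Consider an item $c$ given at $\theta_1$ and an item $a$ given at $\theta_2$. Put $y_1=\tanh\frac{c-\theta_1}2$ and $y_2=\tanh\frac{\theta_2-a}2$. Their average efficiency $e$ and their difference in success probability $m$ are

$$e=1-\tfrac12(y_1^2+y_2^2),\qquad m=G(\theta_2-a)-G(\theta_1-c)=\tfrac12(y_1+y_2).$$

Always $e\le1-m^2$. If $a=c$, then $0<m\le D$, and the addition formula for $\tanh$ gives $y_1y_2=2mC-1$. In that case $e=2m(C-m)$. Define $w$ by

$$(1-w)^2=\max_{0\le m\le D}2m(C+w-m). \tag{7}$$

On $[0,D]$ the left side decreases and the right side increases. At $w=0$ the right side is below 1, and at $w=D$ it is at least $2DC=1+D^2$. So (7) has a unique root $w\in(0,D)$. The maximizer is $m^*=\min\{D,(C+w)/2\}$.

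For the upper bound, take a feasible family and draw $(c,a)$ from a maximal coupling of $\nu_{\theta_1}$ and $\nu_{\theta_2}$. Condition (3) reads $P(a\ne c)\le E\,m$. Hence

$$E\,e\le E\big[e+2w(m-\mathbf 1\{a\ne c\})\big]\le(1-w)^2.$$

The last step uses (7) when $a=c$. When $a\ne c$, it uses $1-m^2+2w(m-1)=(1-w)^2-(m-w)^2$.

For attainment, note that as a common item $a=c$ moves from $\theta_1$ to the midpoint of $[\theta_1,\theta_2]$, its value of $m$ runs from $1/(2C)\le m^*$ to $D$. Choose an item with $m=m^*$, and let both distributions share mass $1-\delta$, split equally between this item and its mirror image about the midpoint. Put the remaining mass $\delta$ on the items with $y_1=w$ and $y_2=w$, respectively. All these items lie in $[\theta_1,\theta_2]$.

Choose $\delta$ so that $(1-\delta)m^*+\delta w=\delta$. The two proportions correct then differ by $\delta$, and the two distributions are at distance at most $\delta$. Linear interpolation in $p$, continued by constants, extends them to a profile. Both inequalities above are equalities, and by symmetry each efficiency is $(1-w)^2$.

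It remains to solve (7). If $m^*=D$, it gives $1-w=\sqrt{1+2D}-D$. This case occurs exactly when $C+w\ge2D$ for that value of $w$, or equivalently $(1-w)^2\ge2D^2$. Otherwise (7) reads $C+w=\sqrt2(1-w)$, which gives the second formula. ∎

The proof of Lemma 2 uses priors that may be very concentrated and may change with $J$. The conflict with efficiency does not depend on such priors.

**Theorem 3.** *Let $\theta_1\ne\theta_2$ be interior to $\Theta$. There is $\lambda>0$, depending only on $\theta_1,\theta_2,\Theta,\mathcal B$, with the following property. If a sequence of tests is efficient at $\theta_1$ and $\theta_2$, then for all large $J$ two of its records are ranked in opposite orders under the priors $N(\theta_2+\lambda,1)$ and $N(\theta_2-\lambda,1)$, truncated to $\Theta$.*

*Proof.* We find two records that both point to $\theta_2$ but carry different amounts of information.

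By efficiency at $\theta_1$, some record has $\sum_j\{\frac14-G'(\theta_1-b_j)\}=o(J)$, and hence $\sum_j|b_j-\theta_1|=o(J)$. Keep its first $\lfloor\gamma J/2\rfloor$ responses. This history has $|U(\theta_2)|\le\gamma J/2$, and at least $7J/8$ items remain. Each correct answer adds at least $\gamma$ to $U(\theta_2)$, and each wrong answer subtracts at least $\gamma$. By Lemma 4, some continuation $x$ has $|U_x(\theta_2)|\le1/2$. It also satisfies

$$T_x'(\theta_2)/J\le\tfrac14-\eta+o(1),\qquad\eta=\tfrac\gamma2\{\tfrac14-G'(\theta_2-\theta_1)\}>0.$$

By efficiency at $\theta_2$ and the Chebyshev and Markov inequalities, some history of length $J-\lceil J^{2/3}\rceil$ has $|U(\theta_2)|\le\sqrt J$ and $T'(\theta_2)=J/4-o(J)$. For large $J$, Lemma 4 gives a continuation $y$ with $|U_y(\theta_2)|\le1/2$ and $T_y'(\theta_2)/J=\frac14-o(1)$.

Appendix A.3 shows that, under the prior centered at $\theta_2\pm\lambda$ and for large $J$, both records satisfy

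$$\Big|J(\hat\theta-\theta_2)\mp\frac{\lambda J}{T'(\theta_2)}\Big|\le C_\gamma, \tag{8}$$

where $C_\gamma$ depends only on $\gamma$. Moreover, $J/T_x'(\theta_2)-J/T_y'(\theta_2)\ge16\eta-o(1)$. Any $\lambda>C_\gamma/(8\eta)$ therefore puts $x$ above $y$ under the first prior and below $y$ under the second. ∎

## 5 Numerical Illustration

Table 1 compares the best limiting efficiencies that can be attained simultaneously at two abilities $d$ logits apart. The entries are evaluations of exact formulas. For fixed tests the value is $\max_{m\le D}2m(C-m)$, by the proof of Corollary 2. The formula for $\mathcal E$ changes branch at $d\approx2.90$, and its limit as $d\to\infty$ is $12-8\sqrt2$.

**Table 1.** *Best efficiency at two abilities*

| $d$ | 1 | 2 | 3 | 4 | 6 | $\infty$ |
|---|---|---|---|---|---|---|
| Fixed tests | .940 | .786 | .610 | .538 | .505 | .500 |
| Rank-invariant tests | .952 | .856 | .760 | .712 | .690 | .686 |
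| All adaptive tests | 1 | 1 | 1 | 1 | 1 | 1 |

For abilities $\pm1$, the optimal profile keeps about two thirds of the slots at difficulty 0. The other slots move one at a time from $-0.85$ to $0.85$ as the proportion correct rises from about $1/3$ to about $2/3$. This recovers roughly a third of the gap between fixed and unrestricted testing.

## 6 Concluding Remarks

An adaptive Rasch test can rank examinees independently of the prior, but in the limit it can then exchange at most one item for each point of raw score. Sliding tests make the best possible use of this allowance. They can do the work of a fixed test up to twice as long, and they cannot be efficient at two abilities.

Two limits of these results should be noted. The bounds are asymptotic, and the compactness argument in Theorem 1 gives no rate. Also, rank invariance is a guarantee over all records. The reversals in Theorem 3 involve estimates that differ by order $1/J$ and records that may be improbable, so the theorem does not say that reversals are frequent. Finite-length bounds, and the trade-off when a small probability of reversal is allowed, remain open.

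## Appendix A: Proofs

### A.1 Proof of Lemma 1

Adaptively selected items generally reveal earlier responses, so we use the martingale $U$ and do not condition on the item sequence. Let $\vartheta$ denote a draw from the posterior.

The log posterior is $\gamma J$-strongly concave. Its mode is therefore within $(|U_X(\theta)|+c)/(\gamma J)$ of $\theta$, where $c$ bounds the one-sided derivatives of $\log\pi$ at $\theta$. On each side of the mode, the posterior density is a normal kernel of variance $1/(\gamma J)$ times a nonincreasing function of the distance from the mode. Its second moment about the mode is thus at most $1/(\gamma J)$. All three estimators consequently satisfy

$$|\hat\theta-\theta|\le\frac{|U_X(\theta)|+c}{\gamma J}+\sqrt{\frac2{\gamma J}}. \tag{9}$$

(i) Put $Z=U_X(\theta)/\sqrt J$ and $\iota_J=T_X'(\theta)/J\in[\gamma,\frac14]$. The posterior density of $t=\sqrt J(\vartheta-\theta)$ is proportional to

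$$\frac{\pi(\theta+t/\sqrt J)L_X(\theta+t/\sqrt J)}{\pi(\theta)L_X(\theta)}=\exp\{Zt-\iota_Jt^2/2+o(1)\},$$

locally uniformly in $t$. This ratio is at most a constant times $\exp(|Zt|-\gamma t^2/2)$. Dominated convergence for the mean and median, and concavity for the mode, give $\sqrt J(\hat\theta-\theta)=Z/\iota_J+o(1)$ uniformly for bounded $Z$.

The Azuma–Hoeffding inequality bounds the fourth moment of $Z$. With (9), it follows that $\sqrt J(\hat\theta-\theta)-Z/\iota\to0$ in mean square. Since $EZ^2=E\iota_J\to\iota$, the claim follows.

(ii) After $j$ items, let the posterior have mean $m$ and variance $v\le1/(\gamma j)$. An item $b$ lowers the expected posterior variance by

$$\frac{\operatorname{Cov}(\vartheta,G(\vartheta-b))^2}{EG(\vartheta-b)\{1-EG(\vartheta-b)\}}=v^2\{G'(m-b)+O(\sqrt v)\},$$

uniformly over $\mathcal B$. This uses Taylor's formula and the bound $E|\vartheta-m|^3=O(v^{3/2})$, which holds uniformly over log-concave laws. Since $m\in\mathcal B$, the selected item has $G'(m-b_{j+1})\ge\frac14-O(j^{-1/2})$. By (1) and (9), $m\to\theta$ in probability. Hence $b_j\to\theta$ in probability, and $I_J(\theta)/J\to1/4$. ∎

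### A.2 Proof that (b) implies (c) in Theorem 2

By Lemma 3, let $(\mu_p)$ be a profile that induces the given family.

*Step 1: discretization.* Put $N=\lfloor J^{1/4}\rfloor$. Cut $\mathcal B$ into $N$ equal cells, and move the mass of $\mu_p$ in each cell to its midpoint. Then mix in a point mass at one fixed midpoint, with weight $1/N$. The resulting family $\tilde\mu_p$ is $(1-1/N)$-Lipschitz in total variation.

For $i=0,\dots,N$, round the masses of $J\tilde\mu_{i/N}$ up or down to integers with sum $J$. Consecutive multisets differ by at most $J/N-J/N^2+N$ replacements. For large $J$ this is at most $s_{i+1}-s_i$, where $s_i=\lfloor i(J-1)/N\rfloor$. Place the $i$th multiset at index $s_i$, and make the replacements one at a time. We obtain forms $M_0,\dots,M_{J-1}$, consecutive ones differing in at most one slot, such that for every continuous $f$,

$$\max_s\Big|\frac1J\sum_{b\in M_s}f(b)-\int f\,d\mu_{s/J}\Big|\longrightarrow0. \tag{10}$$

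*Step 2: indexing by ability.* A *schedule* consists of forms $M_0,\dots,M_n$ and real numbers $t_1<\dots<t_n$ with two properties.

- $M_i$ arises from $M_{i-1}$ by a *swap* in one designated slot, which may leave the difficulty unchanged.
- If $R_i$ denotes the items in the other $J-1$ slots, the *levels* $\sigma_i=T_{R_i}(t_i)$ satisfy $\sigma_{i+1}\ge\sigma_i+1$ for $1\le i<n$.

Set $t_0=-\infty$, $t_{n+1}=\infty$, $\sigma_0=0$, and $\sigma_{n+1}=J-1$. For $t_i\le\theta<t_{i+1}$, write $M(\theta)=M_i$. Then

$$\sigma_i\le T_{M_i}(\theta)\le\sigma_{i+1}+1. \tag{11}$$

The *information* of the schedule is $Q(\theta)=\sum_{b\in M(\theta)}G'(\theta-b)$.

Turn the forms of Step 1 into a schedule by solving $T_{R_i}(t_i)=i-\frac12$ for $i=1,\dots,J-1$. Both $R_i$ and $R_{i+1}$ omit one item of $M_i$, so $|T_{R_{i+1}}-T_{R_i}|<1$ and hence $t_i<t_{i+1}$.

Fix $\theta\in\Theta$. By (11), the index $i$ of $M(\theta)$ satisfies $|i-T_{M_i}(\theta)|\le3/2$. By (10) and the slope bound in Lemma 3, $i/J\to p(\theta)$. Hence

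$$Q(\theta)/J\longrightarrow\int G'(\theta-b)\,\nu_\theta(db). \tag{12}$$

*Step 3: removing downward swaps.* This step resembles the pooling of adjacent violators (Ayer et al., 1955). Suppose swap $i$ changes a difficulty from $c$ to $a<c$. Let $k<i<l$ be the nearest swaps in the same slot, with $k=0$ or $l=n+1$ if there is none. Let $m$ be the median of $a,t_i,c$. Put $m$ in this slot in all of $M_k,\dots,M_{l-1}$. Now $M_{i-1}=M_i$, so we merge them and delete $t_i$.

The item $m$ is at least as close as $c$ to every $\theta\le t_i$, and at least as close as $a$ to every $\theta\ge t_i$. So $Q$ does not decrease anywhere. For the same reason,

$$\Delta_-(\theta)=G(\theta-m)-G(\theta-c)\ge0\quad\text{and}\quad\Delta_+(\theta)=G(\theta-m)-G(\theta-a)\le0$$

are nondecreasing on $(-\infty,t_i]$ and on $[t_i,\infty)$, respectively.

We must check the gaps between levels. The level $\sigma_j$ changes by $\Delta_-(t_j)$ for $k<j<i$ and by $\Delta_+(t_j)$ for $i<j<l$. It is unchanged for $j\le k$ and for $j\ge l$. On each side of $i$ these changes are nondecreasing in $j$, so no gap there shrinks. If $1<i<n$, the gap $\sigma_{i+1}-\sigma_{i-1}$ was at least 2, and it shrinks by at most

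$$\Delta_-(t_i)-\Delta_+(t_i)=G(t_i-a)-G(t_i-c)<1.$$

The result is therefore a schedule with one swap fewer. After finitely many repetitions, we reach a schedule with no downward swap and with at least the original information.

*Step 4: returning to raw scores.* For the final schedule, put $i(s)=\#\{1\le i\le n:\sigma_i\le s\}$ and $F_s=M_{i(s)}$ for $s=0,\dots,J-1$. The levels are at least one apart, so $i(s+1)-i(s)\in\{0,1\}$. These forms define a sliding test.

Fix $\theta\in\Theta$, let $t_i\le\theta<t_{i+1}$, and put $s^*=\lfloor T_{M_i}(\theta)\rfloor$. By (11) and the gaps between levels, $i-1\le i(s^*)\le i+2$. Thus $F_{s^*}$ differs from $M(\theta)$ in at most two slots, and $|V_{s^*}(\theta)|\le3$. If the examinee receives $F_s$, then (2) gives

$$|s-s^*|\le|V_s(\theta)-V_{s^*}(\theta)|\le|U_X(\theta)|+4.$$

The administered form therefore differs from $M(\theta)$ in at most $|U_X(\theta)|+6$ slots. Each slot contributes at most $1/4$ to the information, so (1) gives

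$$I_J(\theta)\ge Q(\theta)-\tfrac14\big(\tfrac12\sqrt J+6\big).$$

Together with (12) and Step 3, this proves (c). ∎

### A.3 Proof of (8)

Fix a real $\lambda$ of either sign, the truncated prior $N(\theta_2+\lambda,1)$, and a record with $|U(\theta_2)|\le1$. By strong concavity, the mode $m$ is within $(1+|\lambda|)/(\gamma J)$ of $\theta_2$. For large $J$ it is interior and solves $U(m)+\lambda-(m-\theta_2)=0$. Since $|T''|\le J$,

$$J(m-\theta_2)=\frac{J\{U(\theta_2)+\lambda\}}{T'(\theta_2)}+o(1).$$

This proves (8) for the mode, because $J/T'(\theta_2)\le1/\gamma$.

Let $f$ be the posterior density of $\sqrt J(\vartheta-m)$. Its support contains $[-c\sqrt J,c\sqrt J]$ for some $c>0$. On the support, $\psi=\log f$ satisfies

$$\psi'(0)=0,\qquad\gamma\le-\psi''\le2,\qquad|\psi'''|\le J^{-1/2}.$$

Thus $f(t)\le f(0)e^{-\gamma t^2/2}$, and on $[-1,1]$ the density lies between positive constants that depend only on $\gamma$. For $|t|\le c\sqrt J$, Taylor's formula gives

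$$|f(t)-f(-t)|\le f(0)\,e^{-\gamma t^2/2}\,\frac{|t|^3}{3\sqrt J}.$$

The remaining tails are exponentially small. Hence, for large $J$, both $|\int tf(t)\,dt|$ and $|\int_0^\infty f-\frac12|$ are at most $J^{-1/2}$ times a constant depending only on $\gamma$. The lower bound on $f$ gives the same estimate for its median. The posterior mean and median are therefore within a constant multiple of $1/J$ of the mode, with a constant that does not depend on $\lambda$. This proves (8). ∎
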